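\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Dox}{\mathrm{Dox}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\lab}[1]{\mathsf{#1}}

\title{Bounded Bisimulation Contractions in the Modal Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rooted $k$-contraction of Bolander and Burigana is a smallest Kripke model that agrees with a given finite model up to modal depth $k$. However, it may turn a model of knowledge or belief into a model that is neither. We determine the complexity of minimizing the number of worlds \emph{within the frame class of the input}, for all fifteen logics of the modal cube, every fixed number of agents and every depth. For K45 and KD45 we define doxastic $k$-contractions, which are canonical, world minimal in their class and computable in polynomial time. The problem is also polynomial for K, KD and KT. With two or more agents and no bound on the number of atoms, it is NP-complete for the other ten logics: from depth 2 for K5 and KD5, from depth 3 for K4, KD4 and S4, and from depth 4 for KB, KDB, KTB, KB5 and S5. Below these depths it is polynomial. With one agent, the only hard cases are KB, KDB and KTB from depth 4.
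\end{abstract}

\section{Introduction}

Bisimulation contraction is the usual way of shrinking a finite Kripke model without changing what it says. Applied to the reachable part of a model, it returns an equivalent model with as few worlds as possible. It also preserves seriality, reflexivity, symmetry, transitivity and Euclideanness~\cite{BRV}. Thus a model of knowledge (S5) or of belief (KD45) contracts to a model of the same kind.

If only formulas of modal depth at most $k$ matter, the appropriate equivalence is $k$-bisimilarity. Bolander and Burigana~\cite{BB} showed that the quotient by this relation can be far from minimal. They introduced the \emph{rooted $k$-contraction} and proved that it has the fewest worlds and edges among all $k$-bisimilar models. Bolander, Burigana and Montali~\cite{BBM} then made it canonical. An older analogue for deterministic automata is the minimal cover automaton~\cite{CSY}. The contractions of~\cite{BB,BBM} delete and redirect edges, so they do not preserve frame conditions. Sometimes no model of the same size does (Example~\ref{ex:gap}).

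We extend the world-minimality theorem of~\cite{BB} to every case of the modal cube in which, assuming $\mathrm{P}\neq\mathrm{NP}$, a polynomial-time extension exists. Given a model of a logic $L$ with $n$ agents, we ask for a $k$-bisimilar model of $L$ with the fewest worlds. For fixed $n$ and $k$, with the atoms being part of the input, the problem is polynomial if $k$ is below the threshold in Table~\ref{tab}, and NP-complete otherwise (Theorem~\ref{th:main}). The entry for K is due to~\cite{BB,BBM}. Our main construction is an explicit contraction for K45 and KD45 that works for all $n$ and $k$ and gives an exact formula for the minimum (Theorems~\ref{th:sound} and~\ref{th:min}). Hardness of minimization is known for other equivalences, such as weak simulation equivalence~\cite{CW}. We know of no earlier such result for bounded bisimilarity.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
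$L$ & $n=1$ & $n\ge2$\\\hline
K, KD, KT, K45, KD45 & $\infty$ & $\infty$\\
K5, KD5 & $\infty$ & 2\\
K4, KD4, S4 & $\infty$ & 3\\
KB5, S5 & $\infty$ & 4\\
KB, KDB, KTB & 4 & 4
\end{tabular}
\caption{The depth $k_0(L,n)$ from which world minimization is NP-complete.}
\label{tab}
\end{table}

The question is relevant to depth-bounded epistemic planning, where states are contracted after each action~\cite{BBM}. A planner that stores its states as partitions, or relies on introspection axioms, needs contractions that stay in its frame class. Our results show that such a planner can minimize belief states efficiently at every depth. For knowledge states, the same task is NP-hard already with two agents at depth four.

\section{Preliminaries}

Fix $n\ge1$ agents. A \emph{model} consists of a finite non-empty set of worlds, a relation $R_i$ for each agent $i$, and a \emph{label} $\ell(w)$ for each world $w$, which is the finite set of atoms true at $w$. We write $R_i(w)$ for the set of $i$-successors of $w$. A \emph{pointed model} $\M$ also has a designated world $w_d$, and $|\M|$ is its number of worlds.

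The letters D, T, B, 4 and 5 stand for seriality, reflexivity, symmetry, transitivity and Euclideanness. Their combinations define the fifteen classes of Table~\ref{tab}, where S4 is KT4 and S5 is KT5. An \emph{$L$-model} is a model in which every $R_i$ satisfies the conditions of $L$.

\begin{definition}
The \emph{$h$-type} of a world $w$ is given by $\tau_0(w)=\ell(w)$ and
\[
\tau_{h+1}(w)=\bigl(\ell(w),\ (\{\tau_h(v)\mid v\in R_i(w)\})_i\bigr).
\]
An $h$-type $t$ has \emph{height} $|t|=h$, which we regard as part of $t$. If $h\ge1$, then $t_i$ denotes the component of $t$ for agent $i$, and $t^-$ denotes the $(h-1)$-type determined by $t$. We say that $t$ \emph{extends} $s$ if $s$ arises from $t$ by applying $^-$ zero or more times. Two types are \emph{incomparable} if neither extends the other.
\end{definition}

Types are essentially the signatures of~\cite{BBM}. Two pointed models are \emph{$k$-bisimilar}, written $\M\sim_k\N$, iff their designated worlds have the same $k$-type, iff they satisfy the same formulas of modal depth at most $k$~\cite{BRV,BBM}.

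\begin{definition}
Let $\M$ be a pointed $L$-model. A \emph{minimal $(L,k)$-contraction} of $\M$ is a pointed $L$-model $\N\sim_k\M$ with the least possible number of worlds. The problem $\Min(L,n,k)$ asks, given $\M$ and an integer, whether this least number is at most that integer.
\end{definition}

Fix $\M$ and $k$. Following~\cite{BB}, the \emph{bound} $b(w)$ of a world in a pointed model is $k$ minus the length of a shortest path from the designated world to $w$, and $-\infty$ if there is no such path. Put
\[
\rho=\tau_k(w_d),\qquad T_h=\{\tau_h(w)\mid b(w)\ge h\},\qquad T=T_0\cup\dots\cup T_k .
\]

\begin{lemma}\label{lem:T}
We have $T_k=\{\rho\}$ and $T_{h-1}=\{t^-\mid t\in T_h\}\cup\bigcup_{t\in T_h}\bigcup_i t_i$ for $1\le h\le k$. Hence $k$-bisimilar pointed models have the same sets $T_h$.
\end{lemma}
\begin{proof}
Only $w_d$ has bound $k$. A world has bound at least $h-1$ iff it is, or is a successor of, a world of bound at least $h$.
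\end{proof}

So if $\N\sim_k\M$, every $t\in T$ has a \emph{witness} in $\N$, that is, a world $u$ with $b(u)\ge|t|$ and $\tau_{|t|}(u)=t$. Incomparable types have distinct witnesses. We use witnesses to prove lower bounds, and the next lemma to verify constructions.

\begin{lemma}\label{lem:real}
Let each world $u$ of a model be assigned a type $\theta(u)$ with label $\ell(u)$. Suppose that, for every $u$ with $|\theta(u)|\ge1$ and every $i$:
\begin{enumerate}
\item for each $v\in R_i(u)$, the type $\theta(v)$ extends a member of $\theta(u)_i$;
\item each member of $\theta(u)_i$ is extended by $\theta(v)$ for some $v\in R_i(u)$.
\end{enumerate}
Then $\tau_{|\theta(u)|}(u)=\theta(u)$ for all $u$.
\end{lemma}
\begin{proof}
We show by induction on $h$ that $\theta(u)$ extends $\tau_h(u)$ whenever $h\le|\theta(u)|$. For $h=0$ this is the condition on labels. For $h\ge1$, the two conditions and the induction hypothesis show that the $(h-1)$-types of the $i$-successors of $u$ are exactly the $(h-1)$-types extended by members of $\theta(u)_i$.
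\end{proof}

A \emph{view} is a non-empty set $t_i$ with $t\in T$ and $|t|\ge1$, tagged with the agent $i$ and the height $|t|$. We also call it an $i$-view. If a view $C$ has height at least 2, let $C^-=\{s^-\mid s\in C\}$. Extension of views is defined as for types. A \emph{slot} is a pair $(C,s)$ with $C$ a view and $s\in C$. It has \emph{type} $s$, and it is an \emph{$i$-slot} if $C$ is an $i$-view.

We recall the shape of a Euclidean relation $R_i$. Every world with an $i$-predecessor is $i$-reflexive. On the $i$-reflexive worlds, $R_i$ is an equivalence relation, whose classes are the \emph{$i$-clusters}. Each non-empty $R_i(w)$ lies inside one cluster, and equals it if $w$ belongs to it. Conversely, every relation of this shape is Euclidean. In a K45-model each non-empty $R_i(w)$ is a whole cluster. In a KB5-model it is the cluster containing $w$. So in both classes,
\begin{equation}\label{eq:intro}
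\text{if $C$ is an $i$-view, $s\in C$ and $|s|\ge1$, then } s_i=C^- .
\end{equation}

Running times are measured in the size of $\M$ and in $k$. Types are computed by $k$ rounds of partition refinement and stored with pointers to types of lower height. We fix an order on labels and extend it to types and views, first by height and then lexicographically. All comparisons and extension tests then take polynomial time.

\section{Defining Doxastic $k$-Contractions}

We first show why rooted $k$-contractions cannot simply be repaired. In examples and reductions, $\alpha$ and $\beta$ are distinct agents, and a successor set $R_i(w)$ that is not specified is $\{w\}$.

\begin{example}\label{ex:gap}
Let $k=2$ and $N\ge3$. Take worlds $w_d$, $x_j$ and $y_{j,l}$, where $1\le j,l\le N$ and $j\ne l$. The world $y_{j,l}$ has label $p_l$, and every other world has a label of its own. Let $R_\alpha(w_d)$ be the $\alpha$-cluster $\{x_1,\dots,x_N\}$, and let $R_\beta(x_j)$ be the $\beta$-cluster $\{y_{j,l}\mid l\neq j\}$. This is a KD45-model with $N^2+1$ worlds. Its rooted 2-contraction has one world per label, so $2N+1$ worlds. But a 2-bisimilar K45-model needs $N$ different $\beta$-clusters for the $N$ label sets $\{p_l\mid l\ne j\}$. Clusters are disjoint, so it needs $N^2+1$ worlds.
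\end{example}

Thus one type may have to be copied several times. On the other hand, a single world can serve in one cluster for each agent, and a world that is needed at a high bound may fill a place in its own cluster at no cost. The following definition counts the copies accordingly. In this section and the next, $\M$ is a K45-model.

\begin{definition}
A view is \emph{maximal} if no other view extends it. A \emph{filler} of an $i$-slot $(C,s)$ is a type $t\in T$ with $t_i=C$ and $t^-=s$. The slot is \emph{open} if $C$ is maximal and the slot has no filler. Let $m_i(s)$ be the number of open $i$-slots of type $s$. The \emph{multiplicities} of the types in $T$ are
\[
m(\rho)=1,\qquad m(s)=\max_i m_i(s)\quad\text{for } s\ne\rho .
\]
\end{definition}

\begin{lemma}\label{lem:filler}
If $C$ is maximal and $t$ is a filler of $(C,s)$, then $m(t)\ge1$.
\end{lemma}
\begin{proof}
Assume $t\neq\rho$, and let $C=t_i$. No $t'\in T$ properly extends $t$, since $t'_i$ would properly extend $C$. By Lemma~\ref{lem:T}, $t$ therefore belongs to some view $D$. A view properly extending $D$ would contain a proper extension of $t$, and a filler of $(D,t)$ would be one. Hence $(D,t)$ is open.
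\end{proof}

\begin{definition}\label{def:dox}
The \emph{doxastic $k$-contraction} $\Dox_k(\M)$ has the worlds $(t,j)$ with $t\in T$ and $1\le j\le m(t)$. The label of $(t,j)$ is that of $t$, and the designated world is $(\rho,1)$.

Each slot $(C,s)$ of a maximal $i$-view has an \emph{occupant}. If the slot is the $j$th open $i$-slot of type $s$, its occupant is $(s,j)$. If it is not open, its occupant is $(t,1)$, where $t$ is its least filler. Let $[C]$ be the set of occupants of the slots of $C$. The $i$-successors of $u=(t,j)$ are given by the first case that applies:
\[
R'_i(u)=\begin{cases}
[C] & \text{if $u\in[C]$ for a maximal $i$-view $C$},\\
\{u\} & \text{if $|t|=0$},\\
\varnothing & \text{if $t_i=\varnothing$},\\
[C] & \text{otherwise, for the least maximal view $C$ extending $t_i$}.
\end{cases}
\]
\end{definition}

Occupants exist by Lemma~\ref{lem:filler}. The next lemma shows that the first case is unambiguous.

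\begin{lemma}\label{lem:disjoint}
For each $i$, the sets $[C]$ of the maximal $i$-views are pairwise disjoint. If $(t,j)$ belongs to such a set $[C]$ and $|t|\ge1$, then $C$ extends $t_i$.
\end{lemma}
\begin{proof}
There are two ways for $(t,j)$ to belong to $[C]$. Either $(C,t)$ is the $j$th open $i$-slot of type $t$, or $t$ is a filler and $t_i=C$. Each alternative determines $C$. In the first, $|t|=0$ or $t_i=C^-$ by~\eqref{eq:intro}. In the second, $t_i$ is a maximal view. So the alternatives exclude each other, and both claims follow.
\end{proof}

\begin{example}
In Example~\ref{ex:gap}, the maximal views are $\rho_\alpha$, $\rho_\beta$ and the $N$ label sets $\{p_l\mid l\ne j\}$. The only slot of $\rho_\beta$ has filler $\rho$, and all other slots of these views are open. Hence $m(\tau_1(x_j))=1$ and $m(p_l)=N-1$. Now attach to $w_d$ a second copy of the other worlds, with $\alpha$ and $\beta$ interchanged and new labels for the copies of the $x_j$. Then $m_\alpha(p_l)=m_\beta(p_l)=N-1$. The contraction keeps only $N-1$ of the $2(N-1)$ worlds with label $p_l$, and each of them serves both agents.
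\end{example}

\section{Properties of Doxastic $k$-Contractions}

We first check that the contraction stays in the class and preserves $k$-bisimilarity.

\begin{theorem}\label{th:sound}
Let $\M$ be a pointed K45-model and $k\ge0$. Then $\Dox_k(\M)$ is a K45-model, it is serial if $\M$ is, and $\Dox_k(\M)\sim_k\M$.
\end{theorem}
\begin{proof}
Every non-empty set $R'_i(u)$ is of the form $[C]$ or $\{u\}$, and each of its members $v$ has $R'_i(v)=R'_i(u)$. So $R'_i$ is transitive and Euclidean. If $\M$ is serial, the third case of Definition~\ref{def:dox} never applies.

Put $\theta(t,j)=t$, and let $u=(t,j)$ with $|t|\ge1$. Either $R'_i(u)$ and $t_i$ are both empty, or $R'_i(u)=[C]$ for a view $C$ extending $t_i$, by Lemma~\ref{lem:disjoint}. The type assigned to the occupant of $(C,s)$ extends $s$, and every slot of $C$ has an occupant. Thus Lemma~\ref{lem:real} applies, and $(\rho,1)$ has $k$-type $\rho$.
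\end{proof}

For minimality, we show that in any competing model an open slot forces a world of a prescribed bound.

\begin{theorem}\label{th:min}
Let $L$ be K45 or KD45, let $\M$ be a pointed $L$-model and let $k\ge0$. Then $\Dox_k(\M)$ is a minimal $(L,k)$-contraction of $\M$. In particular, the least number of worlds of a $k$-bisimilar $L$-model is $\sum_{s\in T}m(s)$.
\end{theorem}
\begin{proof}
Let $\N\sim_k\M$ be a K45-model. For each $s\in T\setminus\{\rho\}$ choose an agent $i(s)$ with $m_{i(s)}(s)=m(s)$. Let $(C,s)$ be an open $i$-slot with $i=i(s)$, and write $C=t_i$ with $t\in T$. A witness $x$ of $t$ in $\N$ has an $i$-successor $u$ with $\tau_{|s|}(u)=s$, and $b(u)\ge|s|$. Put $f(C,s)=u$.

As $\N$ is a K45-model, $R_i(u)=R_i(x)$. So $t'=\tau_{|s|+1}(u)$ satisfies $t'_i=C$ and $(t')^-=s$. The slot has no filler, so $t'\notin T$. By Lemma~\ref{lem:T}, this gives $b(u)=|s|<k$.

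It follows that $u$ is not the designated world. Moreover, $u$ determines $s=\tau_{b(u)}(u)$, hence $i(s)$, and hence $C=\tau_{|s|+1}(u)_{i(s)}$. Thus $f$ is injective, and
\[
|\N|\ge1+\sum_{s\neq\rho}m(s)=|\Dox_k(\M)|.
\]
Theorem~\ref{th:sound} completes the proof.
\end{proof}

\begin{corollary}\label{cor:dox}
Doxastic $k$-contractions can be computed in polynomial time. If $\M$ and $\N$ are $k$-bisimilar pointed K45-models, then $\Dox_k(\M)=\Dox_k(\N)$.
\end{corollary}
\begin{proof}
There are at most $(k+1)|\M|$ types and $nk|\M|$ views, and the construction only searches through these. It depends only on $T$ and the fixed order, and $T$ depends only on $\rho$.
\end{proof}

\section{Edge Minimal Contractions}

The contraction of~\cite{BB} minimizes worlds and edges at once. A small adjustment does the same for serial and for reflexive models. For $L=\mathrm K$, the next proposition is the theorem of~\cite{BB}, and the construction is theirs, expressed with types.

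\begin{proposition}\label{prop:KT}
Let $L$ be K, KD or KT. From a pointed $L$-model one can compute in polynomial time a $k$-bisimilar $L$-model that has both the fewest worlds and the fewest edges among such models.
\end{proposition}
\begin{proof}
The worlds are the types in $T$ with no proper extension in $T$, and $\rho$ is designated. For each world $t$ of positive height and each $s\in t_i$, draw one $i$-edge from $t$ to a world extending $s$, choosing $t$ itself if $s=t^-$. If $L\ne\mathrm K$, add loops for all agents at the worlds of height 0. The result is an $L$-model, and it is $k$-bisimilar to $\M$ by Lemma~\ref{lem:real}.

In any $L$-model $\N\sim_k\M$ these types have distinct witnesses. A witness of a type $t$ of positive height has at least as many $i$-successors as $t_i$ has members. If $L\ne\mathrm K$, every witness has at least one $i$-successor.
\end{proof}

For belief the two objectives can conflict, so Theorem~\ref{th:min} cannot be strengthened in this way.

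\begin{proposition}\label{prop:conflict}
Let $L$ be K45 or KD45 and let $n\ge2$. There is a pointed $L$-model none of whose minimal $(L,2)$-contractions has the fewest edges among the 2-bisimilar $L$-models.
\end{proposition}
\begin{proof}
Let $N=n+1$. Take worlds $w_d$ and $x_j,y_j,z_j$ for $1\le j\le N$. The $y_j$ share a label $p$, and every other world has its own label. Put
\[
R_\alpha(w_d)=R_\alpha(x_j)=\{x_1,\dots,x_N\},\quad
R_\beta(w_d)=R_\beta(x_j)=R_\beta(y_j)=\{y_1,\dots,y_N\},
\]
and $R_\alpha(y_j)=\{z_j\}$. A 2-bisimilar $L$-model contains all $2N+1$ labels other than $p$. The $\beta$-successors of its designated world form a cluster of at least $N$ worlds with label $p$, since the $y_j$ have distinct 1-types. So a minimal contraction has exactly $3N+1$ worlds, and this cluster contains all its worlds with label $p$. The witness of each $\tau_1(x_j)$ thus has $N$ outgoing $\beta$-edges.

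Add a new world with label $p$ and $n$ loops, and make it the only $\beta$-successor of these $N$ witnesses. The result is a 2-bisimilar $L$-model with $N(N-1)-n>0$ fewer edges.
\end{proof}

\section{Further Tractable Cases}

We now give algorithms for the remaining cases below the thresholds of Table~\ref{tab}. The number $n$ of agents is fixed. For $k=0$ one reflexive world suffices for every logic, so assume $k\ge1$. We begin with two elementary cases.

\begin{proposition}\label{prop:easy}
Minimal $(L,k)$-contractions are computable in polynomial time if $L$-models are transitive or Euclidean and $k=1$, and if $L$-models are Euclidean, $n=1$ and $k\ge2$.
\end{proposition}
\begin{proof}
For $k=1$, take the worlds $T_0$, with $\rho^-$ designated. Let $R'_i(p)=\rho_i$ if $p\in\rho_i\cup\{\rho^-\}$, and $R'_i(p)=\{p\}$ otherwise. This is a K45-model with 1-type $\rho$, and no model with that 1-type has fewer worlds. It is serial or reflexive if $\M$ is. It is symmetric if $\M$ is a KB5-model, because then $\rho_i$ is empty or contains $\rho^-$.

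In a Euclidean model with one agent, the worlds reachable from $w_d$ by non-empty paths form at most one cluster. The 2-type of $w_d$ determines the label of $w_d$, the labels of its successors and the labels in this cluster. Hence 2-bisimilar Euclidean models are bisimilar: relate the designated worlds, and relate equally labelled members of the two clusters. So the ordinary bisimulation contraction of the reachable part of $\M$ is optimal.
\end{proof}

The next construction adapts the transitive filtration~\cite[Section~2.3]{BRV}.

\begin{proposition}\label{prop:trans}
Let $L$ be K4, KD4 or S4, and let $k\ge2$. If $n=1$ or $k=2$, then minimal $(L,k)$-contractions are computable in polynomial time.
\end{proposition}
\begin{proof}
Let $A_i=\rho_i\cup\{\rho^-\}$. Take the worlds $T_{k-1}$, with $\rho^-$ designated, and put
\[
s\,R'_i\,t\quad\text{iff}\quad t^-\in s_i,\ \ t_i\subseteq s_i,\ \text{ and }\ (s\in A_i\Rightarrow t\in\rho_i).
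\]
This relation is transitive, and it is reflexive if $\M$ is. Every $s\in A_i$ is $\tau_{k-1}(w)$ for some $w\in R_i(w_d)\cup\{w_d\}$. By transitivity of $\M$, we then have $s\,R'_i\,\tau_{k-1}(v)$ for all $v\in R_i(w)$. In particular $R'_i(\rho^-)=\rho_i$. Put $\theta(\rho^-)=\rho$, and $\theta(s)=s$ for all other worlds. Condition~1 of Lemma~\ref{lem:real} holds everywhere, and condition~2 holds for agent $i$ on $A_i$. If $n=1$, then $A_i=T_{k-1}$, so the model is $k$-bisimilar to $\M$. It is optimal, as the members of $T_{k-1}$ need distinct witnesses.

Now let $k=2$. Call a label $p$ \emph{missing} if there are $s\in T_1$ and $i$ such that $p\in s_i$ but no member of $R'_i(s)$ has label $p$. Such an $s$ lies outside $A_i$. For every missing $p$, add a world $p$ with all loops and with $\theta(p)=p$. For every $i$, add an $i$-edge to $p$ from each $s\in T_1\setminus A_i$ with $p\in s_i$. The relations remain transitive, and Lemma~\ref{lem:real} now applies. In both cases, condition~2 shows that seriality is preserved.

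Let $\N\sim_2\M$ be transitive, and let $p$ be missing because of $s$ and $i$. A witness of $s$ has an $i$-successor with label $p$. The 1-type $t$ of this successor satisfies $t^-\in s_i$ and $t_i\subseteq s_i$, so $t\notin T_1$. Hence, besides the witnesses of $T_1$, the model $\N$ has a further world for each missing label.
\end{proof}

\begin{proposition}\label{prop:sym}
Let $L$ be KB, KDB or KTB, and let $k\le3$. Then minimal $(L,k)$-contractions are computable in polynomial time.
\end{proposition}
\begin{proof}
For $s,t\in T$, say that $s$ \emph{$i$-admits} $t$ if $|s|=0$ or $t$ extends a member of $s_i$. Write $s\,S_i\,t$ if each $i$-admits the other. A \emph{demand} of a type $s$ of positive height is a pair $(i,c)$ with $c\in s_i$. A type $t$ \emph{meets} it if $s\,S_i\,t$ and $t$ extends $c$. As $\M$ is symmetric, $c$ itself meets the demand. No other type of height less than $|s|$ does. Call $X\subseteq T$ \emph{closed} if $\rho\in X$ and every demand of a member of $X$ is met in $X$.

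A closed set with the relations $S_i$ is an $L$-model, and it is $k$-bisimilar to $\M$ by Lemma~\ref{lem:real}. Conversely, let $\N\sim_k\M$ be symmetric. The bounds of adjacent reachable worlds differ by at most one, so $\{\tau_{b(u)}(u)\mid u\in\N,\ b(u)\ge0\}$ is closed. It therefore suffices to find a smallest closed set.

Every closed set contains $T_{k-1}\setminus\{\rho^-\}$. We build two candidates $Y$, starting from this set and $\rho$, once with $\rho^-$ and once without. The demands of $\rho$ are then met, since $\rho$ meets its own demands $(i,\rho^-)$. For $h=k-1,\dots,1$ in turn, add all $c$ such that some member of $Y$ of height $h$ has a demand $(i,c)$ not yet met. Both candidates are closed.

Let $X$ be closed, and let $Y$ be the candidate that agrees with $X$ in heights $k$ and $k-1$. The members of $Y$ of height $k-2$ must belong to $X$. For $k\le2$ this gives $Y\subseteq X$. For $k=3$ it gives $Y^+\subseteq X$, where $Y^+$ is the part of $Y$ of positive height. Each $p\in Y\setminus Y^+$ comes from a demand $(i,p)$ of a member of $Y^+$ that is not met in $Y^+$. So $X\setminus Y^+$ contains a type with label $p$. Hence $|Y|\le|X|$.
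\end{proof}

For the rest of this section, $L$ is KB5 or S5 and $\M$ is an $L$-model. A world can no longer point to a cluster from outside, so we must record which clusters it joins.

\begin{definition}
Let $\V$ be a set of views. A \emph{bundle over $\V$} consists of a type $t\in T$ and a set of slots of views in $\V$. For each $i$ it contains at most one $i$-slot, which is either an \emph{upper} slot $(C,t)$ or the \emph{lower} slot $(t_i,t^-)$. It must contain an $i$-slot if $|t|\ge1$ and $t_i\ne\varnothing$. A \emph{$\V$-cover} is a family of bundles over $\V$, one of them of type $\rho$, that together contain all slots of all views in $\V$.
\end{definition}

\begin{lemma}\label{lem:cover}
Every $\V$-cover yields an $L$-model $\N\sim_k\M$ with one world per bundle. Conversely, every $L$-model $\N\sim_k\M$ yields, for some $\V$, a $\V$-cover with at most $|\N|$ bundles.
\end{lemma}
\begin{proof}
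Given a cover, relate two bundles by $R_i$ if they contain slots of the same $i$-view. Add an $i$-loop at every bundle of height 0 without an $i$-slot. This is an $L$-model. If a bundle of type $t$, with $|t|\ge1$, contains a slot of the $i$-view $C$, then $C$ extends $t_i$ by~\eqref{eq:intro}. Also, the type of a bundle extends the types of its slots. So Lemma~\ref{lem:real} applies.

Conversely, consider each cluster $K$ of $\N$ whose largest bound $h$ is positive. Its members have bound $h$ or $h-1$. Put the view $C_K=\{\tau_{h-1}(v)\mid v\in K\}$ into $\V$. Each world $u$ with $b(u)\ge0$ gives a bundle of type $\tau_{b(u)}(u)$, with the slot $(C_K,\tau_{h-1}(u))$ for every such $K$ containing $u$. These bundles form a $\V$-cover.
\end{proof}

\begin{proposition}\label{prop:S5}
Let $L$ be KB5 or S5, and let $k\in\{2,3\}$. For fixed $n$, minimal $(L,k)$-contractions are computable in polynomial time.
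\end{proposition}
\begin{proof}
By Lemma~\ref{lem:cover}, we need a smallest cover over all $\V$. Call a view \emph{central} if some $\rho_i$ extends it. There are at most $kn$ central views.

\emph{Step 1: principal bundles.} There is only one bundle of type $\rho$, and it forces all non-empty $\rho_i$ into $\V$. Let $t\in T_{k-1}\setminus\{\rho^-\}$. Its upper slots are the pairs $(\rho_i,t)$ with $t\in\rho_i$. There is at least one, and only bundles of type $t$ can contain them. By exchanging $i$-slots between bundles of type $t$, we may assume that a single bundle contains them all. This determines that bundle. Call these bundles, and the bundle of type $\rho$, \emph{principal}. If $t_i$ is a non-central view, then $t\notin\rho_i$ by~\eqref{eq:intro}, so the principal bundle of type $t$ uses its lower $i$-slot. Hence $\V$ contains all non-central views of height $k-1$.

\emph{Step 2: the choice of $\V$.} Let $k=3$. Call a non-central $i$-view $D$ of height 1 \emph{needed} if $D=s_i$ for some $s\in T_1$ that belongs to a view in $\V$ but to no $i$-view in $\V$. This depends only on the views of height 2 in $\V$.

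If $D$ is needed because of $s$, consider a bundle containing a slot of type $s$. It cannot have height 2: an upper $i$-slot would make $D$ central, and a lower one would put $s$ in an $i$-view in $\V$. So the bundle has type $s$, its $i$-slot is the lower one, and $D\in\V$.

If $D\in\V$ is not needed, we can remove it. In a bundle of height 0, delete any slot of $D$. Any other bundle containing a slot of $D$ has a type $s$ with $s_i=D$. If $s$ belongs to an $i$-view $C\in\V$, replace that slot by $(C,s)$. Otherwise $s$ belongs to no view in $\V$, so all slots of the bundle are lower. Then change its type to $s^-$ and delete the slot of $D$.

Thus, for both values of $k$, we may assume that $\V$ is determined by its central views. We try all of the at most $2^{kn}$ choices, and discard those for which the principal bundles are not over $\V$.

\emph{Step 3: the other bundles of positive height.} Fix $\V$. Call a slot of a view in $\V$ \emph{pending} if it lies in no principal bundle. Its type has height at most $k-2$. If $k=2$, a non-principal bundle can be replaced by a bundle of height 0 with the same pending slots, and we go to Step~4.

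Let $k=3$. Group the non-principal bundles of positive height by the type $s\in T_1$ that their type extends. The group of $s$ must contain all pending slots of type $s$. The only other pending slots it can contain are the slots $(s_i,s^-)$, and only bundles of type $s$ in the group can contain those. There are two cases.

Suppose there is no bundle of type $s$ over $\V$. A pending slot in a bundle of type $t\in T_2$ with $t^-=s$ has the form $(t_i,s)$. Here $t\in\rho_i$: this is automatic for $t=\rho^-$, and otherwise $t\notin\rho_i$ would put the slot in the principal bundle of type $t$. So the slot is $((\rho_i)^-,s)$, and there are at most $n$ such slots. A smallest adequate group therefore has at most $n$ bundles, out of at most $2^n|T_2|$ possible ones. We find it by exhaustive search, and discard $\V$ if there is none.

Suppose there is a bundle of type $s$ over $\V$. Let $\mu_i$ be the number of pending $i$-slots of type $s$, and let $\mu=\max_i\mu_i$. The group needs at least $\mu$ bundles. Slots for different agents are chosen independently, so $\mu$ bundles of type $s$ can contain all pending slots of type $s$, together with $(s_i,s^-)$ for every $i$ with $\mu_i<\mu$ and $s_i\in\V$. No adequate group of $\mu$ bundles contains any further pending slot. A larger group can be replaced by these $\mu$ bundles and one bundle of type $s^-$. So we may take these $\mu$ bundles as the group.

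\emph{Step 4: bundles of height 0.} For each label $p$, count for each $i$ the $i$-slots of type $p$ that remain uncovered. The largest of these counts is the number of bundles of type $p$ that is necessary and sufficient.
\end{proof}

\section{Hardness}

We reduce from vertex cover on simple 3-regular graphs, which is NP-complete (see~\cite[GT20]{GJ} for the complementary independent set problem). Let $G=(U,E)$ be such a graph, and let $\vc(G)$ be the least size of a vertex cover.

Each reduction builds, for every vertex cover $X$, a pointed model $\M_X$ of polynomial size with $N_0+c|X|$ worlds. Here $c\in\{1,3\}$, and $N_0$ does not depend on $X$. The models $\M_X$ belong to all classes named in the lemma. We prove:
\begin{enumerate}
\item[(I)] the models $\M_X$ are all $k$-bisimilar;
\item[(II)] every $\N\sim_k\M_U$ in the largest of these classes has at least $N_0+c\cdot\vc(G)$ worlds.
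\end{enumerate}
Then a minimal contraction of $\M_U$ has exactly $N_0+c\cdot\vc(G)$ worlds, which proves NP-hardness. Additional agents are given the identity relation in $\M_X$ and are ignored in $\N$.

For (I), it suffices to find $h<k$ such that the following do not depend on $X$: the worlds of bound greater than $h$, their successor sets, and the $h$-types of the worlds of bound at least $h$. Indeed, induction on $g\ge h$ then shows that the $g$-types of the worlds of bound at least $g$ do not depend on $X$.

Unless stated otherwise, every world has a label of its own.

\begin{lemma}\label{lem:h4}
Let $L$ be K4, KD4 or S4. For $n\ge2$ and $k\ge3$, $\Min(L,n,k)$ is NP-hard.
\end{lemma}
\begin{proof}
The worlds are $r_0,\dots,r_{k-3}$, $x_e$ for $e\in E$, $z_v$ and $o_v$ for $v\in U$, and $y_v$ for $v\in X$. The $y_v$ share a label $\lab y$ and the $z_v$ share a label $\lab z$. The designated world is $r_{k-3}$. Besides all loops, there are:
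\begin{itemize}
\item edges $r_j\to r_{j-1}$, for $\beta$ if $j$ is odd and for $\alpha$ if $j$ is even;
\item $\alpha$-edges $r_0\to x_e$ and $z_v\to o_v$;
\item $\beta$-edges $x_e\to z_v$ for $v\in e$, $x_e\to y_v$ for $v\in e\cap X$, and $y_v\to z_v$ for $v\in X$.
\end{itemize}
This is an S4-model with $N_0+|X|$ worlds. All $y_v$ have the same 1-type, and each $x_e$ sees one of them. So (I) holds with $h=2$.

Let $\N\sim_k\M_U$ be transitive. It contains every label, and it contains witnesses of the $|U|$ distinct types $\tau_1(z_v)$. So it has at least $N_0$ worlds with a label other than $\lab y$. For each $e$, a witness of $\tau_2(x_e)$ has a $\beta$-successor $u_e$ with the common 1-type of the $y_v$. For each world $u$ in $\{u_e\mid e\in E\}$, choose one $\beta$-successor $z(u)$ with label $\lab z$. By transitivity, $z(u_e)$ is a $\beta$-successor of the witness of $\tau_2(x_e)$. So its 1-type is $\tau_1(z_v)$ for some $v\in e$. The vertices obtained in this way form a vertex cover, and $u_e$ determines $v$. Hence at least $\vc(G)$ worlds have label $\lab y$.
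\end{proof}

In a Euclidean model, a world may either join a cluster or point to part of a larger one. The next reduction encodes a vertex cover by this choice.

\begin{lemma}\label{lem:h5}
Let $L$ be K5 or KD5. For $n\ge2$ and $k\ge2$, $\Min(L,n,k)$ is NP-hard.
\end{lemma}
\begin{proof}
The worlds are $r_0,\dots,r_{k-2}$, $o$, $w_*$, the members of a set $P$ of size $|E|+|U|$, $w_v$ for $v\in U$, $w'_v$ for $v\in X$, and $e^0,e^1$ for $e\in E$. The worlds $w_v,w'_v$ share a label $\lab v$, and $e^0,e^1$ share a label $\lab e$. Write $E^j=\{e^j\mid e\in E\}$. The designated world is $r_{k-2}$. We specify:
\begin{itemize}
\item the $\alpha$-clusters $\{r_0,w_*\}\cup\{w_v\mid v\in U\}$, $P\cup E^0$ and $\{o\}\cup E^1$;
\item the $\beta$-clusters $\{r_0,o\}\cup P$, $E^0\cup\{w'_v\mid v\in X\}$ and, for $v\notin X$, $\{w_v\}\cup\{e^1\mid v\in e\}$;
\item $R_\beta(w_*)=E^0$, and $R_\beta(w_v)=\{w'_v\}\cup\{e^0\mid v\in e\}$ for $v\in X$;
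\item $R_\alpha(r_j)=\{r_{j-1}\}$ for odd $j$, and $R_\beta(r_j)=\{r_{j-1}\}$ for even $j>0$.
\end{itemize}
The $\beta$-clusters are disjoint because $X$ is a vertex cover. So this is a KD5-model with $N_0+|X|$ worlds, where $N_0$ is $|E|$ plus the number of labels. The 1-type of $w_v$ does not depend on whether $v\in X$, and (I) holds with $h=1$.

Let $\N\sim_k\M_U$ be Euclidean. It contains every label. For each world $w$ of bound 1, let $\bar w$ be a witness of $\tau_1(w)$. Suppose first that no $\bar p$ with $p\in P$ is $\alpha$-reflexive. Each $\bar p$ has an $\alpha$-successor with the same label, so each of these labels occurs at least twice. Then $|\N|\ge N_0-|E|+|P|=N_0+|U|$, and we are done.

Otherwise some $\alpha$-cluster carries exactly the labels of $P\cup E^0$. The $\alpha$-cluster containing $R_\alpha(\bar o)$ is a different one. So every label $\lab e$ occurs at least twice. Let $X_0$ be the set of vertices $v$ whose label $\lab v$ occurs at least twice. If $v\notin X_0$, then $\bar w_v$ is $\beta$-reflexive, and its $\beta$-cluster carries exactly $\lab v$ and the labels of the three edges at $v$. The $\beta$-cluster containing $R_\beta(\bar w_*)$ carries all $|E|>3$ edge labels. Hence, if an edge $e$ has no endpoint in $X_0$, then $\lab e$ occurs in three different $\beta$-clusters. If there are $j$ such edges, we get $|\N|\ge N_0+|X_0|+j\ge N_0+\vc(G)$.
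\end{proof}

In a symmetric model, adjacent worlds have nearly equal bounds. A world of bound 1 therefore cannot reuse a world of bound 3, while a world of bound 2 can. The last two reductions rest on this fact.

\begin{lemma}\label{lem:hB}
Let $L$ be KB, KDB or KTB. For $n\ge1$ and $k\ge4$, $\Min(L,n,k)$ is NP-hard.
\end{lemma}
\begin{proof}
The worlds are:
\begin{itemize}
\item $r_0,\dots,r_{k-4}$ and $r'$, with label $\lab r$;
\item $y_v$ for $v\in U$ and $y'_v$ for $v\in X$, with label $\lab y$;
\item $o$, and $x_e,x'_e$ for $e\in E$, with label $\lab x$;
\item $z_e$ for $e\in E$, and $q_l$ for $1\le l\le|U|$.
\end{itemize}
The designated world is $r_{k-4}$. The relation is reflexive and symmetric, and it joins:
\begin{itemize}
\item $r_j$ to $r_{j-1}$, and $r_0$ to $r'$, to $o$ and to all $y_v,x_e,z_e,q_l$;
\item $r'$ to every world whose label is not $\lab r$;
\item each $q_l$ to all $y_v$ and $y'_v$, each $z_e$ to $x_e$ and $x'_e$, and $o$ to all $x'_e$;
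\item $y_v$ to $x_e$ for $v\in e$, and $y'_v$ to $x'_e$ for $v\in e\cap X$.
\end{itemize}
Thus $r_j$ has bound $4+j$, the worlds $x'_e$ and $y'_v$ have bound 2, and all others have bound 3. Call the $N_0$ worlds other than the $y'_v$ \emph{basic}.

Since $X$ is a vertex cover, $\tau_1(x_e)=\tau_1(x'_e)$. Also $\tau_1(r_0)=\tau_1(r')$, all worlds with label $\lab y$ have the same 1-type, and no 1-type depends on $X$. It follows that no 2-type depends on $X$, and that $\tau_2(y_v)=\tau_2(y'_v)$. The only worlds of bound at least 3 that are adjacent to some $y'_v$ are $r'$ and the $q_l$, and these are adjacent to all $y_v$. So (I) holds with $h=3$.

We claim that the types $\tau_{b(w)}(w)$ of the basic worlds are pairwise incomparable. The type $\tau_2(y_v)$ determines the edges at $v$, and hence $v$. The worlds $o$ and $x_e$ have pairwise distinct 1-types. We have $\tau_2(x_e)\ne\tau_2(x'_e)$, because only $x'_e$ has a neighbour of type $\tau_1(o)$. Consequently $\tau_3(r_0)\ne\tau_3(r')$. Finally, the distance to the nearest world with a label other than $\lab r$ is $j+1$ for $r_j$ and 1 for $r'$. This proves the claim.

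Let $\N\sim_k\M_U$ be symmetric, and fix witnesses of these $N_0$ types. The witness of $\tau_2(x'_e)$ has a neighbour $u_e$ with the common 1-type of the $y_v$, and $b(u_e)\ge1$. If $b(u_e)\ge3$, then $u_e$ has the 3-type of some $y_v$ by Lemma~\ref{lem:T}. This is impossible, as no $y_v$ has a neighbour of type $\tau_2(x'_e)$. So $b(u_e)\in\{1,2\}$, and $u_e$ is not one of the fixed witnesses.

Suppose that $b(u_e)=1$ for some $e$. For each $l$, the world $u_e$ has a neighbour with the label of $q_l$. By symmetry this neighbour has bound at most 2, so it is not a fixed witness. Hence $|\N|\ge N_0+|U|$.

Otherwise every $u_e$ has bound 2, and $\tau_2(u_e)=\tau_2(y_v)$ for a unique $v$. As $u_e$ has a neighbour of type $\tau_1(x_e)$, we get $v\in e$. These vertices form a vertex cover, so there are at least $\vc(G)$ distinct worlds $u_e$.
\end{proof}

For S5 we use the same idea, with clusters in the role of worlds. Consider KB5-models with the two agents $\alpha,\beta$. For $h\ge1$, the \emph{$h$-profile} of a set $K$ of worlds is $\pi_h(K)=\{\tau_{h-1}(w)\mid w\in K\}$. If $K$ is an $\alpha$-cluster and $h\ge2$, then $\pi_h(K)$ and the set
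\begin{equation}\label{eq:profile}
\{(\ell(w),\pi_{h-1}(R_\beta(w)))\mid w\in K\}
\end{equation}
determine each other. This follows by induction on $h$, because for $w\in K$ the type $\tau_{h-1}(w)$ consists of $\ell(w)$, $\pi_{h-1}(K)$ and $\pi_{h-1}(R_\beta(w))$. The same holds with the agents interchanged.

\begin{lemma}\label{lem:hS5}
Let $L$ be KB5 or S5. For $n\ge2$ and $k\ge4$, $\Min(L,n,k)$ is NP-hard.
\end{lemma}
\begin{proof}
We define an S5-model by its clusters. Start with a path of worlds
\[
r_0,\ r_1,\ \dots,\ r_{k-4},\ r'_{k-4},\ \dots,\ r'_1,\ r'_0,
\]
all with label $\lab r$. Consecutive worlds form two-element clusters, alternately for $\beta$ and $\alpha$, the first and last being for $\beta$. The designated world is $r_{k-4}$. The worlds $r_0$ and $r'_0$ belong to $\alpha$-clusters $A$ and $A'$, respectively. The other worlds are listed below, where $v\in U$, $e\in E$ and $1\le l\le3|U|$.
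\begin{center}
\begin{tabular}{llll}
world & label & $\alpha$-cluster & $\beta$-cluster\\\hline
$q_{v,l}$ & $\lab q_l$ & $A$ & $D_v$\\
$q'_{v,l}$ & $\lab q_l$ & $A'$ & $D'_v$ if $v\in X$, else $D_v$\\
$o$ & $\lab o$ & $A$ & $H$\\
$o'$ & $\lab o$ & $A'$ & $H'$\\
$x_{v,e}$ for $v\in e$ & $\lab x$ & $F_e$ & $D_v$\\
$x'_{v,e}$ for $v\in e\cap X$ & $\lab x$ & $F'_e$ & $D'_v$\\
$z_e$ & $\lab z_e$ & $F_e$ & singleton\\
$z'_e$ & $\lab z_e$ & $F'_e$ & $H$\\
$z''_e$ & $\lab z_e$ & singleton & $H'$
\end{tabular}
\end{center}
There are $3|X|$ worlds $x'_{v,e}$, and $N_0$ is the number of the other worlds.

Each primed cluster has the same 1-profile as its unprimed version. For $F'_e$ this holds because $X$ is a vertex cover. All $D_v$ have the same 1-profile. By~\eqref{eq:profile}, no 2-profile depends on $X$, the profiles $\pi_2(D_v)$ are pairwise distinct, and
\[
\pi_2(A)=\pi_2(A'),\quad \pi_2(D_v)=\pi_2(D'_v),\quad \pi_2(F_e)\ne\pi_2(F'_e),\quad \pi_2(H)\ne\pi_2(H').
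\]
By the two equalities, the 3-profiles of $A$, $A'$, $H$, the $D_v$ and the path clusters do not depend on $X$. The worlds of bound at least 3 are those on the path or in $A$, and they lie only in these clusters. The worlds of bound at least 4 lie only in $A$ and the path clusters. So (I) holds with $h=3$.

Let $\N\sim_k\M_U$ be a KB5-model. We first find $N_0$ worlds of $\N$, label by label.

The worlds $r_j$ and $r'_j$ have bounds $4+j$ and $3+j$. Both are at distance $j+1$ from the nearest world with another label. Of the two, only $r'_j$ reaches a world of type $\tau_1(z''_e)$ within $j+2$ steps. So the types $\tau_{b(w)}(w)$ of the path worlds are pairwise incomparable, and $\N$ has at least as many worlds with label $\lab r$ as $\M_U$. The worlds $z_e,z'_e,z''_e$ have positive bounds and distinct 1-types, so $\N$ has at least three worlds with label $\lab z_e$.

Let $\bar A$ and $\bar A'$ be the $\alpha$-clusters of witnesses of $\tau_4(r_0)$ and $\tau_3(r'_0)$. Then $\pi_4(\bar A)=\pi_4(A)$ and $\pi_3(\bar A')=\pi_3(A')$. These clusters are different, since $\pi_2(H)\ne\pi_2(H')$. Each contains a world with label $\lab o$ and, for every $l$, at least $|U|$ worlds with label $\lab q_l$. Moreover, for every $v$, the cluster $\bar A$ meets a $\beta$-cluster $\bar D_v$ with the 3-profile of $D_v$. The $\bar D_v$ are distinct, and each contains at least three worlds with label $\lab x$. This accounts for $N_0$ worlds.

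For each $e$, the $\alpha$-cluster of a witness of $\tau_2(z'_e)$ has the 2-profile of $F'_e$. So it contains a world with label $\lab x$ whose $\beta$-cluster $K_e$ carries exactly $\lab x$ and all the $\lab q_l$. If $K_e$ met $\bar A$, it would do so in a world with a label $\lab q_l$, and it would have the 3-profile of some $D_v$. This is impossible, as no $D_v$ meets an $\alpha$-cluster with the 2-profile of $F'_e$. Hence $K_e$ is disjoint from $\bar A$, and it is none of the $\bar D_v$.

If some $K_e$ is also disjoint from $\bar A'$, then its worlds with labels $\lab q_l$ have not been counted, and $|\N|\ge N_0+3|U|$. Otherwise each $K_e$ meets $\bar A'$, so $\pi_2(K_e)=\pi_2(D_v)$ for a unique $v$. As $K_e$ meets an $\alpha$-cluster with labels $\{\lab x,\lab z_e\}$, we get $v\in e$. These vertices form a vertex cover, so there are at least $\vc(G)$ distinct clusters $K_e$. Each contains at least three uncounted worlds with label $\lab x$. Thus $|\N|\ge N_0+3\vc(G)$.
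\end{proof}

We can now put the results together.

\begin{theorem}[Classification]\label{th:main}
Let $L$ be a logic of the modal cube, fix $n\ge1$, and let $k_0(L,n)$ be as in Table~\ref{tab}. For $k<k_0(L,n)$, minimal $(L,k)$-contractions can be computed in time polynomial in the size of the model and in $k$. For every fixed $k\ge k_0(L,n)$, the problem $\Min(L,n,k)$, with no bound on the number of atoms, is NP-complete.
\end{theorem}
\begin{proof}
The algorithms are given by Theorem~\ref{th:min} with Corollary~\ref{cor:dox}, and by Propositions~\ref{prop:KT}, \ref{prop:easy}, \ref{prop:trans}, \ref{prop:sym} and~\ref{prop:S5}. Hardness follows from Lemmas~\ref{lem:h4}--\ref{lem:hS5}. For membership in NP, note that a minimal contraction has at most $|\M|$ worlds. Labels at worlds of negative bound are irrelevant, so it need only use labels of $\M$. We guess it, and check the frame conditions and $k$-bisimilarity in polynomial time.
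\end{proof}

The condition on atoms is necessary: for fixed $n$ and $k$ and a fixed finite set of atoms, there are only finitely many $k$-types. Together with Propositions~\ref{prop:KT} and~\ref{prop:conflict}, the theorem also determines how far the simultaneous minimality theorem of~\cite{BB} extends in the multi-agent case.

\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$, fix $n\ge2$, and let $L$ be a logic of the modal cube. Consider the task of turning every pointed $L$-model, for every given $k$, into a $k$-bisimilar $L$-model with both the fewest worlds and the fewest edges. This can be done in polynomial time if and only if $L$ is K, KD or KT.
\end{corollary}

\end{document}
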